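# The Exact Price of Adversarial Attacks in Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic linear bandits with $k$ arms in dimension $d$, where an adversary sees each action and alters its reward, with total budget $C$ over $T$ rounds. The best known bounds place the cost of the attack between $dC$ and $dC\log T$. We show that it has order $dC\,L/\ln L$, where $L\approx\ln(T/(dC))$, and that for every fixed $d\ge2$ and $\sqrt T\ln^2T\ll C\ll T$ the minimax regret is
$$(1+o(1))\,(d-1)\,C\,\frac{\ln(T/C)}{\ln\ln(T/C)}.$$
For unknown $C$, we give an algorithm with a parameter $R$ whose regret is $O\big(\sqrt{dT\ln(2k/\delta)}+R\,(T/R)^{dC/R}\big)$ with probability $1-\delta$, for every budget. Finally, we determine the optimal trade-off between attacked and unattacked regret in fixed dimension. Its exponent is a step function, which jumps where the unattacked regret equals $(n(d-1)+1)C$ for an integer $n\ge1$.

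## 1 Introduction

A bandit algorithm learns only from the rewards of its own actions, so an attacker who edits a few of those rewards can keep it away from the best action for a long time. Bogunovic, Losalka, Krause and Scarlett [2] studied this problem for linear rewards. For a known budget $C$, they proved a regret bound of
$$\tilde O\Big(\sqrt{dT\log(k/\delta)}+Cd^{3/2}\log T\Big),$$
where $\tilde O$ hides doubly logarithmic factors, and a lower bound of $\Omega(dC)$. For unknown $C$, their bound has an extra term $C^2$.

Later work reduced $d^{3/2}$ to $d$, but the factor $\log T$ remained. Two questions were left open: whether this factor is necessary, and how large the regret must be under attack once the regret without attack is fixed. This paper answers both.

### 1.1 Problem Setting

We use the model of [2]. The learner is given a set $\mathcal A\subset\mathbb R^d$ of $k$ arms that spans $\mathbb R^d$. The arms and the unknown parameter $\theta$ have Euclidean norm at most one. In round $t=1,\dots,T$:

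- The learner picks $A_t\in\mathcal A$, possibly at random.
- The clean reward $X_t=\langle\theta,A_t\rangle+\epsilon_t$ is generated. Given the past and the learner's current random draws, $\epsilon_t$ has mean zero and is $1$-sub-Gaussian.
- The adversary, who knows $\theta$ and everything that has happened so far, picks $c_t\in\mathbb R$. The learner sees $Y_t=X_t+c_t$.

An attack has budget $C$ if $\sum_t|c_t|\le C$. Fix an optimal arm $a^*$ and put $\Delta(a)=\langle\theta,a^*-a\rangle\in[0,2]$. The regret is $R_T=\sum_t\Delta(A_t)$. With standard Gaussian noise, the minimax regret for a known budget is
$$\mathcal R^*(d,T,C)=\sup_{\mathcal A}\ \inf_{\text{algorithm}}\ \sup_{\theta,\ \text{attack}}\ \mathbb E R_T .$$
For a confidence level $\delta\in(0,1)$ and $C>0$, we write
$$\ell=\ln\frac{6k}{\delta},\qquad L=\ln\Big(e^e+\frac{T}{dC}\Big).$$
The notation $x\ll y$ means $x/y\to0$. Constants in $O(\cdot)$ are universal unless we say that some parameters are fixed.

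### 1.2 Related Work

Lykouris *et al.* [11] introduced corrupted stochastic bandits, and Gupta *et al.* [6] obtained an additive dependence on the budget. Their adversary commits before seeing the action. The results below concern the stronger adversary of Section 1.1.

For known $C$, He *et al.* [7] proved a bound of $d\sqrt T+dC$ up to logarithmic factors, even for changing arm sets. For fixed finite arm sets, the best bound we know of is
$$O\Big(\sqrt{dT\log(kT/\delta)}+dC\log T\Big),\tag{1}$$
due to Liu *et al.* [10]. Di and Gu [4] recently obtained the corruption term $dC\log(dT)$ when $\theta$ may also change adversarially. All three papers compare with the lower bound $\Omega(dC)$ of [2]. For independent arms, Wang *et al.* [13] showed that the corruption term is $\Theta(kC)$, with no dependence on the horizon.

For unknown $C$, He *et al.* [7] run their algorithm with a guessed budget and give only the trivial bound when the guess is exceeded. With unattacked regret $O(R)$, this approach applied to (1) covers $C=O(R/(d\log T))$. Refining an argument from [2], they also show that a budget of order $R/d$ can force linear regret. We know of no matching bounds between these two scales.

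### 1.3 Contributions

- For known $C$, we improve (1) to $O(\sqrt{dT\ell}+dC\,L/\ln L)$ for all parameter values (Theorem 1). A matching lower bound on the corruption term shows that $O(dC)$ is unattainable, even for $d=2$ (Corollary 1).
- For unknown $C$, one algorithm with unattacked regret about $R$ has regret $O(R(T/R)^{dC/R})$ at every budget, apart from the term $\sqrt{dT\ell}$ (Theorem 2). It stays sublinear up to the sharp threshold $C=R/d$.
- In every fixed dimension $d\ge2$, we find the leading constant of the minimax regret and the exact exponent of the trade-off between attacked and unattacked regret (Theorem 5).

## 2 Algorithm and Regret Bounds

Phased elimination protects each of its $\log T$ phases against the whole budget, although the adversary can spend that budget only once. Algorithm 1 never eliminates an arm. It lets the adversary distort the estimated gaps, but only by a small relative amount per unit of corruption.

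**Action selection.** The algorithm keeps an exponential weights distribution $q_t$ and gives each arm a weight $w_t(a)\ge1$ that grows with its estimated gap. It explores with an optimal design for the rescaled arms $a/w_t(a)$. The design exists by the Kiefer–Wolfowitz theorem [8]: every finite spanning subset of $\mathbb R^d$ carries a distribution whose second moment matrix $\Gamma$ satisfies $x^\top\Gamma^{-1}x\le d$ for all $x$ in the set.

**Parameter estimation.** Only exploration rounds are used. The estimator is scaled so that a unit change in one reward moves the cumulative estimate for arm $a$ by at most $d\,w_t(a)$, whichever arm was pulled.

> **Algorithm 1: Gap-Weighted Exploration**
>
> **Input:** $\mathcal A$, $T$, $\delta$, and a parameter $\beta>0$.
>
> Set $S_1=0\in\mathbb R^d$, $\tau_t=t+d\ell$, and $\beta_t=\beta+K\sqrt{d\ell}\,(\tau_tT)^{1/4}$, where $K$ is a sufficiently large universal constant. In round $t$:
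>
> 1. Put $q_t(a)\propto\exp(\ell\langle S_t,a\rangle/\beta_t)$ and $w_t(a)=1+\ell^{-1}\ln(1/q_t(a))$.
> 2. Find a distribution $\pi_t$ such that $\Gamma_t=\sum_b\pi_t(b)\,bb^\top/w_t(b)^2$ satisfies $a^\top\Gamma_t^{-1}a\le d\,w_t(a)^2$ for all $a\in\mathcal A$.
> 3. Draw $B_t\sim\pi_t$. With probability $1/w_t(B_t)$, play $A_t=B_t$ and set $v_t=\Gamma_t^{-1}A_t/w_t(A_t)$. Otherwise, play $A_t\sim q_t$ and set $v_t=0$.
> 4. Let $\tilde Y_t$ be $Y_t$ clipped to $[-M_t,M_t]$, where $M_t=\beta_t/(32d)$. Set $S_{t+1}=S_t+v_t\tilde Y_t$.

**Remark 1.** Exponential weights with design-based exploration is standard [3]. Optimal designs on arms rescaled by estimated gaps appear in [5, 14], and sampling by estimated gaps without elimination is the idea behind [6]. Our estimator has the same form as the reweighted estimator of Di and Gu [4]. Their weights can only increase, and their analysis cancels the corruption with a bonus proportional to a known $C$. Our weights move in both directions, and our analysis lets the effect of the corruption compound.

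**Remark 2.** The proof is unchanged if $d$ is replaced throughout by any $d'\in[d,2d]$. An approximate design, computed by the Frank–Wolfe method [12], therefore suffices.

### 2.1 Upper Bounds on Regret

We begin with a known budget. Both theorems of this subsection are proved in Appendix A.

**Theorem 1.** *Let $C>0$ and run Algorithm 1 with $\beta=dC/(\ln L-\ln\ln L)$. Against any attack of budget $C$, with probability at least $1-\delta$,*
$$R_T\le\Big(1+O\Big(\frac{1+\ln\ln L}{\ln L}\Big)\Big)\,dC\,\frac{L}{\ln L}+O\big(\sqrt{dT\ell}\big).$$

This follows from a guarantee that needs no knowledge of $C$.

**Theorem 2.** *Run Algorithm 1 with any $\beta>0$. For every $C\ge0$ and every attack of budget $C$, with probability at least $1-\delta$,*
$$R_T\le\beta\ln\Big(1+\frac T\beta\Big)+O\Big(\beta e^{dC/\beta}+\sqrt{dT\ell}\Big).$$

To interpret the bound, take $0<R\le T/2$ and let $\beta$ solve $\beta\ln(1+T/\beta)=R$. The left side is increasing in $\beta$, so $\beta\le R/\ln(1+T/R)\le R$. For $\alpha=dC/R\le1$ we have $\beta e^{dC/\beta}=\beta^{1-\alpha}(\beta+T)^\alpha\le2R^{1-\alpha}T^\alpha$. Hence
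$$R_T=O\Big(R\,(T/R)^{dC/R}+\sqrt{dT\ell}\Big),\tag{2}$$
and this is trivially true for $\alpha>1$ as well. If $\sqrt{dT\ell}\ll R\ll T$, the unattacked regret is at most $(1+o(1))R$.

For example, fix $d,k,\delta$ and take $R=\sqrt T\ln T$. At $C=R/(10d)$, the bound (2) is $T^{0.55}$ up to logarithms. The earlier guarantees with unattacked regret $O(R)$ are trivial at this budget.

### 2.2 Algorithm-Independent Lower Bounds on Regret

One construction gives all of our lower bounds. It applies to randomized algorithms that know $C$, and to i.i.d. noise of any admissible law, including no noise. The proofs are in Appendix C.

**Theorem 3.** *Let $d\ge2$ and $n\ge1$ be integers, and let $C\ge1$, $\rho\ge1$ and $\gamma\in(0,1/8]$. Suppose that either*

1. *$N=n(d-1)$ and $T\ge dC(8\rho/\gamma^3)^n$, or*
2. *$N=n(d-1)+1$ and $T\ge d^{3/2}C(8\rho/\gamma^3)^n$.*

*There are a set of $n(d-1)+2$ arms and a parameter $\theta_0$ with the following property. If an algorithm has $\mathbb ER_T\le(1-7\gamma)NC$ under $\theta_0$ with no attack, then for some parameter and some attack of budget $C$,*
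$$\mathbb P(R_T\ge\rho\,dC)\ge\gamma .$$
*If instead $R_T\le(1-7\gamma)NC$ with probability at least $1/2$ under $\theta_0$ with no attack, the conclusion holds with probability at least $\gamma/2$.*

**Corollary 1.** *As $L\to\infty$, uniformly over $d\ge2$ and $C\ge1$,*
$$\mathcal R^*(d,T,C)\ge(1-o(1))\,(d-1)\,C\,\frac L{\ln L}.$$
*Moreover, for large $L$ there is an arm set on which every algorithm incurs regret $\Omega(dC\,L/\ln L)$ with probability at least $1/28$, for some parameter and attack.*

**Discussion.** The hard arm set approaches the optimal arm along $d-1$ curves, each with arms at $n$ scales. The learner must check that none of these arms is secretly better, and each check costs about $C$ regret. Arms at a coarser scale carry too little information per unit of regret to help. Arms at a finer scale carry it cheaply but slowly, so relying on them is costly if an attack is under way. Corollary 1 uses $k=O(dL/\ln L)$ arms. By the $O(kC)$ corruption term of [13], this order cannot be reduced.

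### 2.3 Summary of Upper vs. Lower Bounds

- For known $C$ and large $L$, the coefficient of $CL/\ln L$ lies between $(1-o(1))(d-1)$ and $(1+o(1))d$, uniformly in $d\ge2$.
- For unknown $C$, fix $d\ge2$ and let the unattacked regret be $(1+o(1))R$, with $\sqrt{dT\ell}\ll R\ll T$. By (2), sublinear regret is attainable whenever $dC/R$ stays below a constant less than one. By case 2 of Theorem 3 with $n=1$, it is unattainable whenever $dC/R$ stays above a constant greater than one.
- When $dC/R$ is any positive constant, Theorem 3 forces the attacked regret to exceed $R$ by a positive power of $T/R$. The form of (2) is therefore necessary.

## 3 Verified Elimination in Fixed Dimension

We now show that Theorem 3 is exact. Write
$$N_n=n(d-1)+1 .$$

Algorithm 2 predicts the gaps cheaply and then verifies the prediction against the full budget. This pattern of estimation followed by a check appears in [9] for the problem without attacks. The first verification with large gaps costs about $dC$ regret. It also yields an *anchor*, a vector $z$ with an estimate $\hat z$ of $\langle\theta,z\rangle$. Later verifications work modulo $z$ and cost only about $(d-1)C$.

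A *spanner* of a finite set of vectors is a basis of its span, chosen from the set, in which every member has all coefficients in $[-1,1]$. Any such basis with largest absolute determinant is a spanner [1].

> **Algorithm 2: Verified Elimination**
>
> **Input:** $\mathcal A$, $T$, $C$, an integer $n\ge1$, and $\gamma\in(0,1/2]$.
>
> Let $\rho=2^m$ be the least power of two with $\rho\ge\frac8\gamma(T/C)^{1/(n+1)}$. Set $\mathcal A'=\mathcal A$, $D=2$ and $(z,\hat z)=(0,0)$. Repeat the following phase until $n$ phases have been accepted.
>
> 1. **Predict.** Put $g_0\equiv D$. For $j=1,\dots,m$:
>    - Choose arms $b_i\in\mathcal A'$ such that the $b_i/g_{j-1}(b_i)$ form a spanner of $\{a/g_{j-1}(a):a\in\mathcal A'\}$.
>    - Pull each $b_i$ exactly $\lceil\gamma C/(dm\,g_{j-1}(b_i))\rceil$ times. Let $\hat\mu_j$ be the linear function on the span of $\mathcal A'$ that matches the average rewards.
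>    - Put $g_j(a)=\max_{\mathcal A'}\hat\mu_j-\hat\mu_j(a)+2^{-j}D$.
>
>    Let $\hat a$ maximize $\hat\mu_m$ on $\mathcal A'$. Put $g=g_m$, $r=D/\rho$, $x_a=(\hat a-a)/g(a)$ and $p_a=1-r/g(a)$.
> 2. **Verify.** Choose $b_1,\dots,b_s\in\mathcal A'$ such that the $x_{b_i}$ form a spanner of $\{x_a:a\in\mathcal A'\}$ in the quotient $\mathbb R^d/\mathbb Rz$. Write
> $$x_a=\alpha_0(a)z+\sum_{i=1}^s\alpha_i(a)x_{b_i},$$
> with $\alpha_0\equiv0$ if $z=0$. Let $P=\sum_ip_{b_i}$. Put $\kappa=d/P$ if $P>d-1$, and $\kappa=1$ otherwise. For each $i$, pull $\hat a$ and $b_i$ exactly $\lceil(1+\gamma)\kappa C/g(b_i)\rceil$ times each. Let $\hat x_i$ be the average for $\hat a$ minus the average for $b_i$, divided by $g(b_i)$. Put $f(a)=\alpha_0(a)\hat z+\sum_i\alpha_i(a)\hat x_i$.
> 3. **Decide.** Accept if $|\alpha_0(a)|\le1+\gamma/8$ and $|f(a)-p_a|\le\gamma/8$ for all $a\in\mathcal A'$.
>    - On acceptance, keep only the arms with $g(a)\le4r/\gamma$, and set $D=8r/\gamma$. If $P>d-1$, also set $(z,\hat z)=(\kappa\sum_ix_{b_i},\,\kappa\sum_i\hat x_i)$.
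>    - On rejection, set $(z,\hat z)=(0,0)$.
>
> Finally, run Step 1 once more and play $\hat a$ from then on. Stop whenever $T$ pulls have been made.

The next two results are proved in Appendix B. Neither depends on the number of arms.

**Theorem 4.** *Fix $d\ge2$ and $\gamma\in(0,1/2]$. There is a constant $K'=K'(d,\gamma)$ such that the following holds for $T\ge2$, $K'\sqrt T\ln^2T\le C\le T$ and every $n\ge1$. With probability at least $1-1/T$, Algorithm 2 satisfies*
$$R_T\le\begin{cases}(1+6\gamma)N_nC&\text{with no attack},\\[2pt](1+6\gamma)N_nC+K'C\rho\ln\rho&\text{under any attack of budget }C.\end{cases}$$

For $Q>0$, define $\mathcal R^*_Q(d,T,C)$ in the same way as $\mathcal R^*(d,T,C)$, but allow only algorithms whose expected regret with no attack is at most $QC$ for every $\theta$.

**Theorem 5.** *Fix $d\ge2$, and let $T\to\infty$ with $\sqrt T\ln^2T\ll C\ll T$.*

*(a) The minimax regret is*
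$$\mathcal R^*(d,T,C)=(1+o(1))\,(d-1)\,C\,\frac{\ln(T/C)}{\ln\ln(T/C)} .$$

*(b) Fix $Q>0$. If $Q<d$, then $\mathcal R_Q^*=\Omega(T)$. If $N_n<Q<N_{n+1}$ for some $n\ge1$, then*
$$\Omega\Big(C\,(T/C)^{\frac1{n+1}}\Big)\le\mathcal R^*_Q(d,T,C)\le O\Big(C\,(T/C)^{\frac1{n+1}}\ln(T/C)\Big).$$

Algorithm 2 is tuned to one budget. When $\sqrt{dT\ell}\ll C$, Algorithm 1 attains the exponent $d/Q+o(1)$ knowing only its allowed unattacked regret. Since $d/N_n\le2/(n+1)$, this is within a factor two of the optimal exponent at all such budgets at once.

## 4 Conclusion

A known attack budget costs $\Theta(dC\,L/\ln L)$ regret in the worst case, with leading constant $d-1$ in fixed dimension. When the unattacked regret is constrained, the optimal attacked regret passes through a sequence of polynomial rates.

Theorem 5 is limited to fixed $d$ and $C\gg\sqrt T\ln^2T$. Its part (b) leaves a logarithmic factor and the boundary values $Q=N_n$ open. We also do not know how closely a single algorithm can follow the optimal exponents over all budgets.

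## A Proofs for Section 2.1 (Gap-Weighted Exploration)

We may assume $T\ge d\ell$, since otherwise $R_T\le2T\le2\sqrt{dT\ell}$. Then $\beta_t\ge Kd\ell$, and $\tau_t\le2T$ for $t\le T$. We take $K\ge96$ and enlarge it as needed. The letter $c$ denotes universal constants that do not depend on $K$. We write $\mathbb E_t$ for expectation given everything before round $t$.

### A.1 Single Round Analysis

Define
$$\bar a_t=\sum_aq_t(a)a,\qquad\bar\Delta_t=\sum_aq_t(a)\Delta(a),\qquad G_t(a)=\beta_tw_t(a)\ge\beta_t,$$
$$\lambda_t(a)=\frac{\langle v_t,\bar a_t-a\rangle}{G_t(a)},\qquad\xi_t(a)=\lambda_t(a)X_t-\mathbb E_t[\lambda_t(a)X_t].$$

**Lemma 1.** *For every arm $a$, we have $|\langle v_t,a\rangle|\le d\,G_t(a)/\beta_t$ and*
$$|\lambda_t(a)|\le\frac{3d}{\beta_t},\qquad\mathbb E_t\lambda_t(a)^2\le\frac{9d}{\beta_t^2},\qquad\mathbb E_t[\lambda_t(a)X_t]=\frac{\Delta(a)-\bar\Delta_t}{G_t(a)}.$$

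*Proof.* Cauchy–Schwarz and Step 2 give $|\langle v_t,a\rangle|\le d\,w_t(a)$. Arm $b$ is explored with probability $\pi_t(b)/w_t(b)$. Hence $\mathbb E_t[v_tX_t]=\Gamma_t^{-1}\Gamma_t\theta=\theta$, which gives the last identity. Since $w_t\ge1$,
$$\mathbb E_t\langle v_t,a\rangle^2\le\sum_b\pi_t(b)\frac{(a^\top\Gamma_t^{-1}b)^2}{w_t(b)^2}=a^\top\Gamma_t^{-1}a\le d\,w_t(a)^2 .$$
The entropy of $q_t$ is at most $\ln k\le\ell$, so $\sum_aq_t(a)w_t(a)\le2$. By the triangle inequality, $\langle v_t,\bar a_t-a\rangle$ has absolute value at most $3d\,w_t(a)$ and conditional $L^2$ norm at most $3\sqrt d\,w_t(a)$. Divide by $G_t(a)$. ∎

Next let
$$\Lambda(S,b)=b+\frac b\ell\ln\sum_ae^{\ell\langle S,a\rangle/b},$$
so that $G_t(a)=\Lambda(S_t,\beta_t)-\langle S_t,a\rangle$. The function $\Lambda$ is convex in $S$, and its gradient in $S$ at $(S_t,\beta_t)$ is $\bar a_t$. In particular,
$$V_t:=\Lambda(S_t+v_tX_t,\beta_t)-\Lambda(S_t,\beta_t)-\langle v_t,\bar a_t\rangle X_t\ \ge\ 0 .$$

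**Lemma 2.** *We have $1\le\partial_b\Lambda\le2$. If $s\in[0,1]$ and $|\langle u,a\rangle|\le s\,(\Lambda(S,b)-\langle S,a\rangle)$ for all arms $a$, then $\Lambda(S+u,b)\le\Lambda(S,b)+2sb$.*

*Proof.* Let $q(a)\propto e^{\ell\langle S,a\rangle/b}$, with entropy $H(q)$. Then $\partial_b\Lambda=1+H(q)/\ell$. Also $\Lambda(S,b)-\langle S,a\rangle=\frac b\ell(\ell+\ln(1/q(a)))$, so
$$\Lambda(S+u,b)-\Lambda(S,b)\le\frac b\ell\ln\Big(e^{s\ell}\sum_aq(a)^{1-s}\Big)\le\frac{sb}\ell(\ell+\ln k)\le2sb.\qquad∎$$

### A.2 Concentration

Put
$$\phi_t=\Big(\frac{\tau_t}{2T}\Big)^{1/8}\le1,\qquad F_t=\sum_b\frac{\pi_t(b)\Delta(b)}{w_t(b)} .$$
Thus $F_t$ is the conditional expected regret from exploration in round $t$.

**Lemma 3.** *With probability at least $1-\delta$, all of the following hold.*

*(a) $|X_t|\le M_t$ for all $t\le T$.*

*(b) $\big|\sum_{i=s}^t\xi_i(a)\big|+2\sum_{i=s}^t\xi_i(a)^2\le\phi_t$ for all arms $a$ and all $s\le t\le T$.*

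*(c) $\sum_{t\le T}V_t/\beta_t\le2$.*

*(d) $R_T\le\sum_{t\le T}(\bar\Delta_t+F_t)+\sqrt{2T\ell}$.*

*Proof.* The definitions give $(\beta_t\phi_t)^2\ge2^{-1/4}K^2d\ell\,\tau_t^{3/4}T^{1/4}$. Therefore
$$\beta_t\phi_t\ge\frac{Kd\ell}2,\qquad\sum_{t\le T}\frac d{(\beta_t\phi_t)^2}\le\frac5{K^2\ell}.\tag{3}$$
Given the past and the learner's draws, $(1+X_t^2)e^{X_t^2/8}$ has expectation at most $c$, because $X_t^2\le2+2\epsilon_t^2$ and $\epsilon_t$ is $1$-sub-Gaussian. Also $\xi_t(a)^2\le2\lambda_t(a)^2X_t^2+8/\beta_t^2$. Lemma 1 now gives
$$\mathbb E_t\Big[\big(\lambda_t(a)^2X_t^2+\xi_t(a)^2\big)e^{X_t^2/8}\Big]\le\frac{cd}{\beta_t^2}.\tag{4}$$

*(a)* Let $u=T/(d\ell)\ge1$. Then $M_t\ge K\ell u^{1/4}/32\ge2$, so $\mathbb P(|X_t|>M_t)\le2e^{-M_t^2/8}$. Since $2d\le e^\ell$, we have $2T=2d\ell u\le e^{4\ell\sqrt u}$. For large $K$, a union bound gives failure probability at most $e^{-\ell}$.

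*(b)* Fix $a$ and put $Z_t=\xi_t(a)/\phi_t$. By Lemma 1 and (3), $|Z_t|\le6(|X_t|+1)/(K\ell)$. Hence both $16\ell|Z_t|$ and $16\ell Z_t^2$ are at most $3+X_t^2/8$.

We use $e^x\le1+x+x^2e^{|x|}/2$ for real $x$, and $e^x\le1+xe^x$ for $x\ge0$. Together with $\mathbb E_tZ_t=0$ and (4), these give
$$\mathbb E_te^{16\ell U_t}\le\exp\Big(\frac{c\,\ell^2d}{(\beta_t\phi_t)^2}\Big)\qquad\text{for each choice }U_t=Z_t,\ -Z_t,\ Z_t^2 .$$
By (3), the product of the right sides over $t\le T$ is at most $e^\ell$ for large $K$. By Ville's maximal inequality for nonnegative supermartingales, each of the three partial sum processes ever exceeds $1/8$ with probability at most $e^{-\ell}$.

Outside these events, summation by parts gives $|\sum_{i\le t}\xi_i(a)|\le\phi_t/4$, since $\phi$ is increasing. We also have $\sum_{i\le t}\xi_i(a)^2\le\phi_t^2/8$. These bounds imply (b). The failure probability over all arms is at most $3ke^{-\ell}$.

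*(c)* Put $h(a)=\ell w_t(a)$, so that $q_t(a)=e^{\ell-h(a)}$. Then
$$e^{\ell V_t/\beta_t}=\sum_aq_t(a)e^{-h(a)\lambda_t(a)X_t},\qquad\sum_aq_t(a)h(a)\lambda_t(a)=0 .$$
Suppose $|X_t|\le M_t$, so that $|\lambda_t(a)X_t|\le1/4$. If $h(a)\le4\ell$, then $h(a)|\lambda_t(a)X_t|\le|X_t|$. If $h(a)>4\ell$, then $q_t(a)h(a)^2e^{h(a)/4}\le16\ell^2e^{-2\ell}\le16\ell^2/k$. The quadratic bound on $e^x$ therefore yields
$$e^{\ell V_t/\beta_t}\le1+8\ell^2X_t^2e^{|X_t|}\sum_a\Big(q_t(a)+\frac1k\Big)\lambda_t(a)^2 .$$
Let $V_t'=V_t\mathbf 1\{|X_t|\le M_t\}$. By (4), $\mathbb E_te^{\ell V_t'/\beta_t}\le\exp(c\ell^2d/\beta_t^2)$. By (3) and Markov's inequality, $\sum_tV'_t/\beta_t>2$ has probability at most $e^{-\ell}$ for large $K$. Under (a), $V_t'=V_t$.

*(d)* We have $\mathbb E_t\Delta(A_t)\le\bar\Delta_t+F_t$ and $\Delta(A_t)\in[0,2]$. The Azuma–Hoeffding inequality gives (d) with failure probability at most $e^{-\ell}$.

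The total failure probability is at most $(3k+3)e^{-\ell}\le\delta$. ∎

### A.3 Regret Analysis (Unknown Budget)

The rest of the argument is deterministic, on the event of Lemma 3. Write $\tilde Y_t=X_t+\tilde c_t$ and $\chi_t=d|\tilde c_t|$. By (a), $|\tilde c_t|\le\min\{|c_t|,2M_t\}$. Thus
$$\sum_t\chi_t\le dC,\qquad\chi_t\le\frac{\beta_t}{16},\qquad|\lambda_t(a)X_t|\le\frac3{32},\qquad|\xi_t(a)|\le\frac14 .$$

We first bound the regret of $q_t$ by following $G_t(a^*)$.

**Lemma 4.** $\sum_{t\le T}\bar\Delta_t\le17e^3\big(\beta_{T+1}+\beta e^{dC/\beta}\big)$.

*Proof.* Split each update into three steps. Adding $v_tX_t$ to $S_t$ changes $G_t$ to
$$G'(a)=G_t(a)\big(1+\lambda_t(a)X_t\big)+V_t\ \ge\ G_t(a)/2 .$$
Next add $v_t\tilde c_t$. By Lemma 1,
$$|\langle v_t\tilde c_t,a\rangle|\le\chi_tG_t(a)/\beta_t\le(2\chi_t/\beta_t)\,G'(a),$$
so Lemma 2 shows that $\Lambda$ rises by at most $4\chi_t$. Finally, replacing $\beta_t$ by $\beta_{t+1}$ raises $\Lambda$ by at most $2(\beta_{t+1}-\beta_t)$.

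Apply this at $a^*$, using $G_t(a^*)\lambda_t(a^*)X_t=G_t(a^*)\xi_t(a^*)-\bar\Delta_t$ and $G_t(a^*)\ge\beta_t$. We obtain
$$G_{t+1}(a^*)\le G_t(a^*)\exp\Big(\xi_t(a^*)+\frac{V_t+\chi_t}{\beta_t}\Big)-\bar\Delta_t+4\chi_t+2(\beta_{t+1}-\beta_t).\tag{5}$$
Let $\Pi_t=\exp\sum_{s<t}(\xi_s(a^*)+V_s/\beta_s)$. By (b) and (c), $\Pi_t\in[e^{-1},e^3]$. Define
$$W_t=\frac{G_t(a^*)}{\Pi_t}+e^{-3}\sum_{s<t}\bar\Delta_s+11\beta_t .$$
Divide (5) by $\Pi_{t+1}$, and use $4e\le11$, $2e\le6$ and $\beta_t+\chi_t\le\beta_te^{\chi_t/\beta_t}$. This gives
$$W_{t+1}\le W_te^{\chi_t/\beta_t}+17(\beta_{t+1}-\beta_t).$$

We claim that $W_t\le17(\beta_t+\beta(J_t-1))$, where $J_t=\exp(\sum_{s<t}\chi_s/\beta)$. For $t=1$ this follows from $G_1\le2\beta_1$. The function $b\mapsto b(e^{\chi_t/b}-1)$ is nonincreasing and $\beta_t\ge\beta$, so
$$\big(\beta_t+\beta(J_t-1)\big)e^{\chi_t/\beta_t}\le\beta_t+\beta(e^{\chi_t/\beta}-1)+\beta(J_t-1)e^{\chi_t/\beta}=\beta_t+\beta(J_{t+1}-1).$$
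This proves the claim by induction. The case $t=T+1$ gives the lemma. ∎

To bound the cost of exploration, we show that $G_t(a)$ is close to $t\Delta(a)$ or larger in most rounds.

**Lemma 5.** $\sum_{t\le T}F_t\le\beta\ln(1+T/\beta)+O\big(\beta+\sqrt{dT\ell}+dC+\sum_{t\le T}\bar\Delta_t\big)$.

*Proof.* Put $\omega_t=(3\chi_t+\bar\Delta_t)/\beta_t\le1/4$. Since $\Lambda$ is convex in $S$ and increasing in $b$,
$$G_{t+1}(a)\ge G_t(a)\big(1+\lambda_t(a)\tilde Y_t\big)\ge G_t(a)\big(1+\xi_t(a)-\omega_t\big)+\Delta(a).$$
The inequality $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$ gives
$$1+\xi_t(a)-\omega_t\ge\exp\big(\xi_t(a)-2\xi_t(a)^2-2\omega_t\big).$$
Define $y_1=\tau_1$ and $y_{t+1}=e^{-2\omega_t}y_t+1$, so that $1\le y_t\le\tau_t$. We have $G_1(a)\ge\beta_1\ge\tau_1\Delta(a)$. Unroll the recursion for $G_t(a)$ and apply (b) to each resulting product. This gives $G_t(a)\ge e^{-\phi_t}y_t\Delta(a)$ for every arm. Consequently,
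$$F_t\le\min\Big\{2,\ \frac{\beta_te^{\phi_t}}{y_t}\Big\}.$$

Let $x_t=1/y_t-1/\tau_t\ge0$. Use the bound $2$ for $t\le\beta$. For the other rounds, use $e^{\phi_t}\le1+2\phi_t\le3$. Then
$$\sum_tF_t\le2\beta+\sum_{\beta<t\le T}\frac\beta{\tau_t}+\sum_{t\le T}\frac{2\beta\phi_t+3(\beta_t-\beta)}{\tau_t}+3\sum_{t\le T}\beta_tx_t .$$
The first sum on the right is at most $\beta\ln(1+T/\beta)$, because $\tau_t\ge t+1$. The second is at most $16\beta+12K\sqrt{dT\ell}$.

For the third, let $z_t=\ln(\tau_t/y_t)$. Then $z_1=0$ and $0\le z_t\le\tau_tx_t$. Since $y_{t+1}\ge e^{-2\omega_t}(y_t+1)$ and $y_t\ge1$,
$$z_{t+1}-z_t\le2\omega_t+\ln\Big(1+\frac1{\tau_t}\Big)-\ln\Big(1+\frac1{y_t}\Big)\le2\omega_t-\frac{x_t}2 .$$
For $t\ge2$, concavity of $\tau\mapsto\tau^{1/4}$ and $\tau_{t-1}\ge2$ give $\beta_t-\beta_{t-1}\le\beta_t/(4\tau_{t-1})\le3\beta_t/(8\tau_t)$. Multiply the last display by $\beta_t$ and sum by parts:
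$$\frac12\sum_t\beta_tx_t\le2\sum_t\beta_t\omega_t+\sum_{t\ge2}(\beta_t-\beta_{t-1})z_t\le2\sum_t\beta_t\omega_t+\frac38\sum_t\beta_tx_t .$$
Therefore $\sum_t\beta_tx_t\le16\sum_t\beta_t\omega_t\le48dC+16\sum_t\bar\Delta_t$. ∎

*Proof of Theorem 2.* Combine Lemma 3(d) with Lemmas 4 and 5. Then use $dC\le\beta e^{dC/\beta}$ and $\beta_{T+1}=\beta+O(\sqrt{dT\ell})$. ∎

### A.4 Known Budget

*Proof of Theorem 1.* Put $u=\ln L-\ln\ln L$, so that $\beta=dC/u$. Since $L\ge e$, we have $u\ge1$ and $u\ge(1-1/e)\ln L$. Also $\ln(1+T/\beta)\le L+\ln u$ and $e^{dC/\beta}=L/\ln L$. Theorem 2 gives
$$R_T\le\frac{dC}{\ln L-\ln\ln L}\Big(L+O\Big(\frac L{\ln L}\Big)\Big)+O\big(\sqrt{dT\ell}\big),$$
which is the stated bound. ∎

## B Proofs for Section 3 (Verified Elimination)

In this appendix, $O(\cdot)$ may depend on $d$ and $\gamma$. Write $\mu(a)=\langle\theta,a\rangle$ and $\nu=\gamma/(500d)$. For the analysis, continue the run after round $T$ with no noise or corruption, so that every phase is completed.

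Note that $p_a\in[0,1)$ and $\kappa\in[1,2]$. If $z\ne0$, then $s\le d-1$, so $P>d-1$ can occur only when $z=0$.

### B.1 Single Phase Analysis

A *block* is one prescribed run of pulls of a single arm in Step 1 or Step 2. Its *error* is $|\sum(\epsilon_t+c_t)|$, summed over its rounds. Let $E$ be the total error of the blocks in a phase. The pull counts and the spanner property give
$$|\hat\mu_j(a)-\mu(a)|\le\frac{dmE}{\gamma C}\,g_{j-1}(a),\qquad\kappa\sum_i\big|\hat x_i-\langle\theta,x_{b_i}\rangle\big|\le\frac E{(1+\gamma)C}.\tag{6}$$

At most $T$ blocks start by round $T$. The number $u$ of rounds that a block has within the horizon is known when it starts. Hence, with probability at least $1-1/T$, every block has $|\sum\epsilon_t|\le\sqrt{2u\ln(2T^2)}$. We work on this event.

A phase has at most $d(m+2)$ blocks, and $m=O(\ln T)$. By Cauchy–Schwarz, for large $K'$ the noise contributes at most
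$$\sqrt{2d(m+2)T\ln(2T^2)}\le\frac{\nu\gamma C}{2dm}$$
to $E$. We may also assume $2d(m+2)\le\gamma C/2$.

Call a phase *quiet* if $E\le\nu\gamma C/(dm)$. The noise bound has three consequences:

- At most $2dm/(\nu\gamma)=O(m)$ phases are not quiet.
- With no attack, every phase is quiet, and so is the final prediction.
- Any two distinct phases have total error at most $(1+\gamma/8)C$.

**Lemma 6.** *At all times, $a^*\in\mathcal A'$ and $\Delta(a)\le D$ for every $a\in\mathcal A'$.*

*Proof.* This holds initially, and only acceptance changes $\mathcal A'$ or $D$. Consider an accepted phase. Apply (6) to it and, if $z\ne0$, to the phase that created $z$. This gives
$$|f(a)-\langle\theta,x_a\rangle|\le\frac{(1+\gamma/8)^2}{1+\gamma}\le1-\frac{3\gamma}8 .$$
By the acceptance rule, $|\langle\theta,x_a\rangle-p_a|\le1-\gamma/4$. Multiplying by $g(a)$ yields
$$\frac{\gamma g(a)}4-r\le\mu(\hat a)-\mu(a)\le2g(a)-r .$$
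At $a=a^*$, the left inequality gives $g(a^*)\le4r/\gamma$ and $\Delta(\hat a)\le r$. So $a^*$ is kept, and every kept arm has $\Delta(a)\le2g(a)\le8r/\gamma$. ∎

**Lemma 7.** *In a quiet phase, Step 1 has regret at most $2\gamma C+2dm$, and for all $a\in\mathcal A'$,*
$$|\langle\theta,x_a\rangle-p_a|\le16\nu,\qquad\Delta(a)\le(p_a+16\nu)\,g(a).\tag{7}$$
*The regret of the whole phase is at most $(1+4\gamma)dC$ if $P>d-1$, and at most $(1+4\gamma)(d-1)C$ otherwise.*

*Proof.* Put $\Delta_j(a)=\Delta(a)+2^{-j}D$. We show by induction that $\Delta_j/2\le g_j\le2\Delta_j$. Lemma 6 gives the case $j=0$.

If the claim holds at $j-1$, then (6) gives $|\hat\mu_j-\mu|\le\nu g_{j-1}\le4\nu\Delta_j$. Since $4\nu\le1$ and $a^*\in\mathcal A'$, it follows that $|\max_{\mathcal A'}\hat\mu_j-\mu(a^*)|\le4\nu2^{-j}D$. Hence $|g_j-\Delta_j|\le8\nu\Delta_j$, which closes the induction.

At $j=m$ we get $|\hat\mu_m-\mu|\le8\nu g$ and $|g-\Delta_m|\le16\nu g$. These imply (7), because $p_ag(a)=\hat\mu_m(\hat a)-\hat\mu_m(a)=g(a)-r$ and $g(\hat a)=r\le g(a)$.

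Since $\Delta\le2g_{j-1}$, each of the at most $dm$ blocks in Step 1 has regret at most $2\gamma C/(dm)+2$. By (7), $\Delta(\hat a)\le16\nu r$. Step 2 therefore has regret at most
$$(1+\gamma)\kappa C\sum_i(p_{b_i}+32\nu)+4d\le(1+\gamma)\kappa PC+\frac{\gamma C}2+4d .$$
Finally, $\kappa P=d$ if $P>d-1$, and $\kappa P\le d-1$ otherwise. Adding the two steps proves the lemma. ∎

**Lemma 8.** *A quiet phase is accepted if $z=0$, or if $z$ was created in a quiet phase.*

*Proof.* Suppose $z\ne0$. Applying (7) and (6) to the phase that created $z$ gives $\langle\theta,z\rangle\ge d(1-32\nu)$ and $|\hat z-\langle\theta,z\rangle|\le\nu$. In the current phase, $|\langle\theta,x_a\rangle|\le1+16\nu$ for all $a\in\mathcal A'$, and $s\le d-1$. Pairing the expansion of $x_a$ with $\theta$ gives
$$|\alpha_0(a)|\le\frac{d(1+16\nu)}{d(1-32\nu)}\le1+\frac\gamma8 .$$
If $z=0$, then $\alpha_0\equiv0$. In both cases, (6) and (7) give $|f(a)-p_a|\le2\nu+\nu+16\nu\le\gamma/8$. ∎

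### B.2 Regret Analysis

*Proof of Theorem 4.* After $n$ acceptances, $D=2(8/(\gamma\rho))^n$. By the choice of $\rho$,
$$TD\le2C(T/C)^{1/(n+1)}\le\gamma C\rho/4.\tag{8}$$

Suppose there is no attack. By Lemma 8, every phase is accepted, so at most one phase has $P>d-1$. By Lemma 7, the $n$ phases have total regret at most $(1+4\gamma)N_nC$. The final prediction costs at most $2\gamma C+2dm$. Playing $\hat a$ afterwards costs at most $16\nu TD/\rho\le4\nu\gamma C$. The total is at most $(1+4\gamma)N_nC+3\gamma C\le(1+6\gamma)N_nC$.

Now allow an attack. By Lemma 8, a rejected phase either is not quiet or discards an anchor created in a phase that was not quiet. Each anchor is discarded at most once, so there are $O(m)$ rejections and $O(m)$ anchor creations.

Since $g_j\ge D/\rho$, every phase has $O(C\rho/D+m)$ pulls. By Lemma 6 and $D\le2$, its regret is $O(C\rho)$. The phases that are rejected, are not quiet, or create an anchor therefore cost $O(C\rho m)$ in total. There are at most $n$ other phases, and each costs at most $(1+4\gamma)(d-1)C$. The rounds after the last acceptance are covered by (8). ∎

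*Proof of Theorem 5.* The failure event of Theorem 4 adds at most $2$ to the expected regret. Since $d$ is fixed, $L=(1+o(1))\ln(T/C)$.

*(a)* The lower bound is Corollary 1. For the upper bound, fix $\gamma$ and take
$$n=\Big\lceil\frac{\ln(T/C)}{\ln(L/\ln^3L)}\Big\rceil=(1+o(1))\frac L{\ln L}.$$
Then $\rho=O(L/\ln^3L)$, so $\rho\ln\rho=o(L/\ln L)$. Theorem 4 gives $\mathcal R^*\le(1+6\gamma+o(1))(d-1)CL/\ln L$. Since $\gamma$ is arbitrary, the claim follows.

*(b)* For the upper bound, use Theorem 4 with $\gamma$ so small that $(1+6\gamma)N_n<Q$.

For the lower bound, choose $\gamma\le1/8$ with $Q\le(1-7\gamma)N_{n+1}$. Apply case 2 of Theorem 3 with $n+1$ in place of $n$ and
$$\rho=\frac{\gamma^3}8\Big(\frac T{d^{3/2}C}\Big)^{1/(n+1)},$$
which exceeds one for large $T$. The expected attacked regret is at least $\gamma\rho\,dC$. Taking $n=0$ in this argument covers $Q<N_1=d$. ∎

## C Proofs of Lower Bounds

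As in [2, 7], the adversary imitates one unattacked instance. Here we use alternatives at many scales, chosen so that the costs of ruling them out add up.

### C.1 Proof of Theorem 3

**The arms.** Let $s=1$ in case 1 and $s=d^{-1/2}$ in case 2. Put $H=8\rho/\gamma^2$. For $1\le j\le n$, put
$$x_j=H^{1-j},\qquad s_j=s\gamma^{j-1},\qquad\Delta_j=x_js_j/4 .$$
With $e_1,\dots,e_d$ the standard basis, the arms are
$$0,\qquad a_{1,1}=-\frac s2e_1,\qquad a_{j,i}=\frac{x_j}2(e_i-s_je_1)\quad(1\le j\le n,\ 2\le i\le d).$$
They span $\mathbb R^d$ and have norm at most one. Under $\theta_0=e_1/2$, the arm $0$ is optimal and $a_{j,i}$ has gap $\Delta_j$.

**The alternatives.** For $i\ge2$, let $\theta_{j,i}=\theta_0+\frac{1+\gamma}2s_je_i$. This changes only the means of the arms $a_{j',i}$, and it raises them by
$$\frac{(1+\gamma)s_jx_{j'}}4\ \begin{cases}=(1+\gamma)\gamma^{j-j'}\Delta_{j'}&\text{if }j'\le j,\\[2pt]\le(1+\gamma)\Delta_j/H&\text{if }j'>j.\end{cases}\tag{9}$$

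In case 2, we add the alternative
$$\theta_{1,1}=\theta_0-\frac{1+\gamma}2\Big(e_1+s\sum_{i\ge2}e_i\Big).$$
It raises the mean of $a_{1,1}$ by $(1+\gamma)\Delta_1$. It leaves the other arms with $j=1$ unchanged, and it lowers each arm with $j\ge2$ by at most $(1+\gamma)\Delta_1/H$.

There are $N$ alternatives in all, and each has norm at most one. Under $\theta_{j,i}$, the arm $a_{j,i}$ has mean $\gamma\Delta_j$. Every other arm has mean at most $(1+\gamma)\Delta_j/H\le\gamma\Delta_j/2$.

**The cost of imitation.** Define the deadlines $T_j=\lfloor\gamma(d-1)CH/\Delta_j\rfloor$. By the hypothesis on $T$,
$$T_j\le4\gamma^2dC(H/\gamma)^n/s\le T .$$
Run the algorithm under $\theta_0$ with no attack, and let $R_T$ be the regret of this run. For each alternative, put
$$Z_{j,i}=\sum_{t\le T_j}|\langle\theta_{j,i}-\theta_0,A_t\rangle| .$$

We bound the sum of these variables in two parts. By (9), a pull of an arm at scale $j'$ contributes at most $\frac{1+\gamma}{1-\gamma}\Delta_{j'}$ in total to the alternatives with $j\ge j'$. For a fixed $j$, each pull at a scale $j'>j$ affects only one alternative $(j,i)$ with $i\ge2$. Such pulls contribute at most
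$$T_j(1+\gamma)\Delta_j/H\le(1+\gamma)\gamma(d-1)C$$
to $\sum_{i\ge2}Z_{j,i}$. In case 2, the same bound holds for the contribution of pulls at scales $j'>1$ to $Z_{1,1}$. Hence
$$\sum_{(j,i)}Z_{j,i}\le\frac{1+\gamma}{1-\gamma}R_T+(1+\gamma)\gamma(n+1)(d-1)C\le(1+3\gamma)R_T+3\gamma NC .$$

If $\mathbb ER_T\le(1-7\gamma)NC$, the right side has expectation at most $(1-\gamma)NC$. Some alternative then has $\mathbb EZ_{j,i}\le(1-\gamma)C$, and Markov's inequality gives $\mathbb P(Z_{j,i}\le C)\ge\gamma$. Under the second hypothesis of the theorem, the same argument conditional on $R_T\le(1-7\gamma)NC$ gives $\mathbb P(Z_{j,i}\le C)\ge\gamma/2$.

**The attack.** Let the true parameter be this $\theta_{j,i}$. The adversary sets $c_t=\langle\theta_0-\theta_{j,i},A_t\rangle$. It stops for good after round $T_j$, or at the first round in which this choice would exceed its budget.

Couple this run to the unattacked run by using the same noise and the same internal randomness. On the event $Z_{j,i}\le C$, the two runs agree through round $T_j$. Each pull of $a_{j,i}$ adds at least $\Delta_j$ to $Z_{j,i}$, so there are at most $C/\Delta_j$ such pulls by that round. Every other pull has regret at least $\gamma\Delta_j/2$. The attacked regret is therefore at least
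$$\frac{\gamma\Delta_j}2\Big(T_j-\frac C{\Delta_j}\Big)\ge\frac{\gamma C}2\big(\gamma(d-1)H-2\big)\ge\frac{\gamma^2(d-1)CH}4\ge\rho\,dC,$$
where we used $\Delta_j\le1\le C$, $\gamma H\ge4$ and $2(d-1)\ge d$. ∎

### C.2 Proof of Corollary 1

Apply case 1 of Theorem 3 with $\rho=L$, $\gamma=1/\ln L$ and
$$n=\Big\lfloor\frac{\ln(T/(dC))}{\ln(8L/\gamma^3)}\Big\rfloor=(1-o(1))\frac L{\ln L}.$$
Either the expected regret under $\theta_0$ with no attack exceeds $(1-7\gamma)n(d-1)C$, or some attacked instance has expected regret at least $\gamma\rho\,dC=dC\,L/\ln L$. Making no attack is within the budget, so both cases give the first claim.

For the second claim, take $\gamma=1/14$, with $\rho=L$ and $n$ given by the same formula. Either $R_T>n(d-1)C/2$ with probability at least $1/2$ under $\theta_0$, or some attacked instance has $R_T\ge dC\,L$ with probability at least $1/28$. ∎
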